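\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Pb}{P_{\mathrm b}}

\title{\bf Lower Bounds on the Number of Iterations for\\ Locally Tree-Like Codes with Arbitrary State Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State (punctured) nodes allow codes on graphs to approach capacity with a bounded number of edges per bit. This paper shows that, on locally tree-like graphs, no arrangement of state nodes gives a comparable saving in the number of parallel iterations. Consider any locally tree-like Tanner-graph ensemble which is decodable over a binary erasure channel with erasure probability $p$, and whose design rate is a fraction $1-\varepsilon$ of capacity. We prove that lowering the erasure probability of the transmitted bits to $\Pb$ takes at least $(p-\Pb)^2/(3p\varepsilon)$ flooding iterations. The bound does not depend on the degrees, the number of state nodes or the number of edge types. It thus establishes the $1/\varepsilon$ lower bound conjectured by Khandekar and McEliece for this whole class of ensembles. The same scaling holds when parity checks are replaced by arbitrary linear constituent codes of bounded length. For protograph ensembles with state nodes over general binary-input symmetric channels, we prove a weaker bound, of order $\varepsilon^{-1/15}$ when the degrees are bounded and density evolution recovers all the variable nodes.
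\end{abstract}

\section{Introduction}

The cost of iterative decoding has two factors: the number of edges in the graph and the number of iterations. Khandekar and McEliece \cite{KM} conjectured that, at a fraction $1-\varepsilon$ of capacity, the first grows like $\ln\frac1\varepsilon$ per bit and the second like $\frac1\varepsilon$. The capacity-achieving low-density parity-check (LDPC) ensembles for the binary erasure channel (BEC) \cite{LMSS,Sh} do have logarithmically many edges per bit.

The first factor is not fundamental. By placing untransmitted state nodes in the graph, non-systematic irregular repeat-accumulate (IRA) ensembles \cite{PSU} and accumulate-repeat-accumulate (ARA) ensembles \cite{PS} reach the capacity of the BEC with boundedly many edges per bit. Spatially coupled ensembles with state nodes do so on memoryless binary-input output-symmetric (MBIOS) channels \cite{Ka}. It is natural to ask whether a suitable graph can remove the second factor too.

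Sason and Wiechman \cite{SW} studied this question for three families over the BEC: LDPC, IRA and systematic ARA ensembles. They obtained lower bounds of order $L_2/\varepsilon$, where $L_2$ is the fraction of degree-2 variable nodes. For each family they reduce density evolution to a scalar recursion, and fit disjoint triangles between two extrinsic information transfer (EXIT) curves. The speed of the decoding wave has been bounded for particular spatially coupled chains \cite{AStB}. For arbitrary decoders of bounded connectivity, Sahai and Grover \cite{SG} obtained bounds over the binary symmetric and Gaussian channels, but these are only logarithmic in $1/\varepsilon$.

These results leave much room for design. A protograph or multi-edge-type ensemble \cite{RU} may have more and more types of state nodes as $\varepsilon\to0$. Its density evolution then has unbounded dimension, and there is no pair of curves to draw. Moreover, individual messages can change very quickly at no cost in rate. For instance, a message entering a parity check may jump from erased to known in one step while the check is held silent by two other punctured neighbors. One might hope to assemble a fast decoder from such steps.

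This paper proves that this is impossible on locally tree-like graphs. We give each change of a message an \emph{energy}: the square of the change in its erasure probability, times the variance of the erasure indicator of the \emph{opposite} message. The free jumps just described have zero energy. Our main lemma states that a node can emit more energy than it receives only by losing rate. On the other hand, the transmitted bits absorb energy of order $1/l$ each if they are decoded in $l$ iterations. Hence the gap to capacity is at least of order $1/l$.

The accounting of the lost rate is a form of the area theorem \cite{AKtB,MMU} and of the potential functions of \cite{YJNP,KYMP}. Bounding squared influences by a variance is standard in the analysis of Boolean functions \cite{OD}. The new ingredient is the energy inequality which connects the two.

Section~2 fixes the model. Section~3 states the bounds and discusses their scope, and Section~4 derives them. Section~5 lists what remains open. Two lemmas are proved in the appendices.

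\section{Preliminaries}

\subsection{Tanner Graphs with State Nodes}

A graph has $N$ variable nodes. A set $\mathcal T$ of $n$ of them is transmitted, and the others are \emph{state nodes}. Each constraint node $c$ requires its neighbors to form a word of a binary linear \emph{constituent code}. This code has a full-rank parity-check matrix $\mathbf H_c$ with $r_c$ rows, and we assume that none of its coordinates is identically zero. In a \emph{Tanner graph}, every constituent is a single parity check, of degree at least~2.

Together the constraints form a matrix $\mathbf H$ with $N$ columns. The design rate is
\[
R=\frac1n\Bigl(N-\sum_c r_c\Bigr).
\]
Let $X$ be uniform over the kernel of $\mathbf H$, and let $Y$ be the channel output for its transmitted coordinates. The channel capacity is denoted by $C$. Except in Theorem~\ref{t3}, the channel is a BEC with erasure probability $p\in(0,1)$, so $C=1-p$.

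\begin{definition}[Gap]
The gap of the graph is
\[
\delta=C-R+\tfrac1n H(X|Y).
\]
\end{definition}
If $\mathbf H$ has full row rank, then $\delta=C-\frac1nI(X;Y)$.

\begin{definition}[Locally tree-like ensembles]
A sequence of random or deterministic graphs with $n\to\infty$ is locally tree-like if, for every fixed $t$, the expected number of edges within distance $2t$ of a cycle of length at most $4t$ is $o(n)$. The sequence is \emph{decodable} if the expectation of $H(X|Y)$ is $o(n)$.
\end{definition}
Random lifts of a protograph and the usual irregular and multi-edge-type ensembles are locally tree-like. Decodability holds whenever some decoder recovers the information bits, which determine $X$, with vanishing bit erasure probability.

\subsection{Message Passing and Density Evolution}

We regard every node as a linear code whose coordinates are called \emph{ports}. A variable node is a repetition code, and it has an additional \emph{channel port} if it is transmitted. For a set $S$ of ports, $\rk(S)$ is the dimension of the projection of the code on $S$, and $\cl(S)$ is the set of ports whose values are determined by those in $S$. If $S$ contains each port $j$ independently with probability $a_j$, we write
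\[
\rho(a)=\E\,\rk(S),\qquad h_j(a)=\Pr\bigl(j\in\cl(S\setminus\{j\})\bigr).
\]
These functions are multilinear, and $\partial\rho/\partial a_j=1-h_j$.

In one \emph{flooding iteration}, all variable nodes send their extrinsic messages, and then all constraint nodes do so. A message is known when the inputs on the other ports determine it. Density evolution assigns two numbers to an edge $e$ in iteration $t$: the probabilities $\alpha_e^{(t)}$ and $\beta_e^{(t)}$ that its variable-to-constraint and constraint-to-variable messages are \emph{known}. We start from $\alpha^{(0)}=\beta^{(0)}=0$. Then $\alpha^{(t)}$ is obtained by applying the maps $h$ of the variable nodes to $\beta^{(t-1)}$, with input $1-p$ on the channel ports. Next, $\beta^{(t)}$ is obtained by applying the maps $h$ of the constraint nodes to $\alpha^{(t)}$.

Let $P_v^{(t)}$ be the resulting probability that variable $v$ is erased after $t$ iterations. Thus
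\[
P_v^{(t)}=p\prod_{e\ni v}\bigl(1-\beta_e^{(t)}\bigr)\qquad(v\in\mathcal T),
\]
and the factor $p$ is omitted for state nodes. The recursion is defined on any finite graph. If the girth exceeds $4l$, the messages entering each node are independent during the first $l$ iterations, and the recursion gives the true probabilities.

Throughout, $\varphi(a)=a(1-a)$.

\section{Main Results}

\begin{theorem}\label{t1}
{\bf[Tanner graphs with state nodes over the BEC]}
Consider a Tanner graph with gap $\delta$ and girth greater than $4l$. Then
\begin{equation}\label{main}
\frac1n\sum_{v\in\mathcal T}\sum_{t=1}^{l}\bigl(P_v^{(t-1)}-P_v^{(t)}\bigr)^2\le\frac{\kappa\,p\,\delta}{1-p}
\end{equation}
with $\kappa=3$. In particular, if the average erasure probability of the transmitted bits after $l$ flooding iterations is at most $\Pb<p$, then
\begin{equation}\label{main2}
l\ge\frac{(1-p)(p-\Pb)^2}{\kappa\,p\,\delta}.
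\end{equation}
\end{theorem}

\begin{corollary}\label{c1}
Consider a decodable, locally tree-like sequence of Tanner graphs whose design rate tends to $(1-\varepsilon)C$. In the limit of large block length, the number of flooding iterations needed to bring the average erasure probability of the transmitted bits down to $\Pb<p$ satisfies
\[
l(\varepsilon,p,\Pb)\ge\frac{(p-\Pb)^2}{\kappa\,p}\,\frac1\varepsilon,\qquad\kappa=3.
\]
\end{corollary}

\begin{discussion}{\bf[Ensembles covered]}
Corollary~\ref{c1} has no hypothesis on degrees or edge types. It applies to protograph, multi-edge-type and spatially coupled ensembles, even when their description grows without bound as $\varepsilon\to0$. For a terminated chain, $\varepsilon$ includes the termination loss. It also covers the ARA ensembles of \cite{PS} with $L_2=0$, for which the bound of \cite{SW} vanishes. Indeed, the sum in \eqref{main} may be restricted to the systematic bits, and one layered ARA iteration amounts to boundedly many flooding iterations. For standard LDPC ensembles with $L_2=\frac12$, the constant in \cite{SW} is better than ours.
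\end{discussion}

\begin{discussion}{\bf[Individual bits are slow]}
Inequality \eqref{main} says more than \eqref{main2}. By the Markov and Cauchy--Schwarz inequalities, for at least half of the transmitted bits, no $s$ of the first $l$ iterations together lower $P_v$ by more than $\sqrt{6p\delta s/(1-p)}$. So a long preparation followed by a rapid decoding phase is excluded, and so is a wave which passes quickly over each position.
\end{discussion}

\begin{discussion}{\bf[Tightness of the exponent]}
Consider the following variant of the right-regular LDPC ensembles of \cite{Sh}. Let the check degree $d$ be large, put $\eta=(1-p)^{d-1}$, and take the left degree distribution (from the edge perspective)
\[
\lambda(z)=\tfrac1p\Bigl[1-\bigl(1-(1-\eta)z\bigr)^{1/(d-1)}\Bigr].
\]
The check-to-variable erasure probability in iteration $t$ is exactly $(1-\eta)^t$. Integrating $\lambda$ gives
\[
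1-R=\frac{p}{1-(d-1)p\eta/(1-\eta)},
\]
so $\varepsilon=\Theta(\eta\ln\frac1\eta)$. Any fixed $\Pb$ is therefore reached in $O(\frac1\varepsilon\ln\frac1\varepsilon)$ iterations, and the exponent in Corollary~\ref{c1} cannot be improved.
\end{discussion}

Stronger constraints of bounded length affect only the constant.

\begin{theorem}\label{t2}
{\bf[Arbitrary constituent codes over the erasure channel]}
Let $m\ge3$. Suppose that each constituent is either a parity check of any degree or a linear code of length at most $m$, and that each is decoded optimally in every iteration. Then Theorem~\ref{t1} and Corollary~\ref{c1} hold with
\[
\kappa=m^2\,2^{m-3}.
\]
The same is true over $\mathbb F_q$ for the $q$-ary erasure channel, with entropies in $q$-ary units. If the constituents of length at most $m$ are maximum distance separable (MDS), one may take $\kappa=m^2$.
\end{theorem}

Thus $\varepsilon^{-1+o(1)}$ iterations are still needed with arbitrary constituents of length $o(\ln\frac1\varepsilon)$, and with MDS constituents of length $\varepsilon^{-o(1)}$.

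For general channels we obtain a polynomial bound, but not the conjectured exponent.

\begin{theorem}\label{t3}
{\bf[Protographs with state nodes over MBIOS channels]}
For every MBIOS channel with $0<C<1$ there is a constant $c>0$ with the following property. Consider a finite Tanner protograph, possibly with parallel edges and state nodes. Let it have design rate $(1-\varepsilon)C$ with $\varepsilon>0$, maximal degree $d$, and $\Delta$ edges per transmitted node. Assume that density evolution for belief propagation drives the error probability of every variable node to zero. If, under density evolution, $l$ flooding iterations reduce the average error probability of the transmitted bits to half of its uncoded value, then
\[
l\ge\frac{c}{\ln d}\,\bigl(\Delta^4\varepsilon\bigr)^{-1/15}.
\]
\end{theorem}

\begin{discussion}{\bf[Scheduling]}
Withholding messages cannot help in density evolution. Hence the bounds also hold if only some of the nodes are active in each iteration. They are bounds on parallel time, and not on the total work of a serial schedule. That work can be far smaller: pruned polar codes use $O(\ln\ln\frac1\varepsilon)$ operations per bit \cite{WD}.
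\end{discussion}

\section{Derivation of the Bounds}

\subsection{Proof of Theorem~\ref{t1} and Corollary~\ref{c1}}

In an \emph{update} of a node, its input probabilities increase from $a^-$ to $a^+$, and its outputs increase from $o^-=h(a^-)$ to $o^+=h(a^+)$. Put
\[
x_j=a_j^+-a_j^-,\qquad y_j=o_j^+-o_j^-,
\]
and define the \emph{loss} of the update by
\begin{equation}\label{loss}
w=\sum_jx_j(1-o_j^-)-\bigl[\rho(a^+)-\rho(a^-)\bigr].
\end{equation}
This is the expected number of arriving values which the node could not predict, less the rank that they add.

We consider the following updates.
\begin{itemize}
\item Each variable node first receives its channel input, if it has one. Here $a^-=o^-=0$, and the outputs on its edges become $\alpha^{(1)}$.
\item For $t=1,\dots,l$, each constraint node is updated from inputs $\alpha^{(t-1)}$ to $\alpha^{(t)}$. Its old outputs are $\beta^{(t-1)}$. This holds also for $t=1$, since $h(0)=0$.
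\item For $t=1,\dots,l$, each variable node is updated from inputs $\beta^{(t-1)}$ to $\beta^{(t)}$. Its old outputs on the edges are $\alpha^{(t)}$.
\end{itemize}
Let $W_l$ be the sum of the losses of all these updates.

\begin{lemma}\label{l1}
For arbitrary linear constituents, if the girth exceeds $4l$ then $W_l\le n\delta$.
\end{lemma}
\begin{proof}
Through the first term of \eqref{loss}, an edge contributes the telescoping sum
\[
\sum_{t=1}^l\Bigl[(\alpha^{(t)}-\alpha^{(t-1)})(1-\beta^{(t-1)})+(\beta^{(t)}-\beta^{(t-1)})(1-\alpha^{(t)})\Bigr]
=\alpha^{(l)}+\beta^{(l)}-\alpha^{(l)}\beta^{(l)}.
\]
Let $S_c$ be the set of known inputs of constraint $c$ in iteration $l$. The contributions of the edges of $c$ add up to $\E|\cl(S_c)|$. Each channel port contributes $1-p$. The rank terms also telescope, so
\begin{equation}\label{W1}
W_l=nC-\sum_v\bigl(1-P_v^{(l)}\bigr)+\sum_c\E\bigl[|\cl(S_c)|-\rk(S_c)\bigr].
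\end{equation}
The quantity $|\cl(S_c)|-\rk(S_c)$ is the dimension of the space of dual words of the constituent supported in $\cl(S_c)$. It equals $r_c-s_c$, where $s_c$ is the rank of the columns of $\mathbf H_c$ outside $\cl(S_c)$. Let $U$ be the set of variable nodes still erased after $l$ iterations. Then \eqref{W1} becomes
\begin{equation}\label{W2}
W_l=n(C-R)+\E\Bigl[|U|-\sum_cs_c\Bigr].
\end{equation}
On an edge joining $v\in U$ to $c$, both messages of iteration $l$ are erased, so this edge lies outside $\cl(S_c)$. Hence the columns of $\mathbf H$ indexed by $U$ have rank at most $\sum_cs_c$. The kernel vectors supported in $U$ thus form a space of dimension at least $|U|-\sum_cs_c$. Adding such a vector to $X$ does not change $Y$. The expectation in \eqref{W2} is therefore at most $H(X|Y)$.
\end{proof}

The next lemma is the energy inequality. Its constant does not depend on the degree.

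\begin{lemma}\label{l2}
Every update of a parity check or of a variable node satisfies
\begin{equation}\label{energy}
\sum_iy_i^2\,\varphi(a_i^+)\le\sum_jx_j^2\,\varphi(o_j^-)+\kappa w
\end{equation}
with $\kappa=3$.
\end{lemma}
\begin{proof}
Label the ports independently. Port $j$ is \emph{old} with probability $a_j^-$, \emph{new} with probability $x_j$, and \emph{erased} with probability $1-a_j^+$. Let $\nu$ be the number of new ports. We write $y_i^2\varphi(a_i^+)$ as the product of the two probabilities $y_ia_i^+$ and $y_i(1-a_i^+)$.

\smallskip\noindent\emph{Parity checks.}
Here $\rho(a)=\sum_ja_j-\prod_ja_j$, and \eqref{loss} gives
\[
w=\Pr(\text{no port is erased},\ \nu\ge2).
\]
Let $A_j$ be the event that $j$ is new and all other ports are old, so that $\Pr(A_j)=x_jo_j^-$. Let $B_i$ be the event that $i$ is the only erased port and $\nu\ge1$. Then
\[
y_ia_i^+\le w+\sum_{j\ne i}\Pr(A_j),\qquad y_i(1-a_i^+)=\Pr(B_i).
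\]
The events $B_i$ are disjoint. With $B^j=\bigcup_{i\ne j}B_i$, we get
\begin{equation}\label{split}
\sum_iy_i^2\varphi(a_i^+)\le w+\sum_j\Pr(A_j)\Pr(B^j).
\end{equation}
On $B^j$, port $j$ is either new or old. In the first case $j$ is new and not all the other ports are old, which has probability $x_j(1-o_j^-)$. This case contributes at most $\sum_jx_j^2\varphi(o_j^-)$ to \eqref{split}.

The second case contributes the sum of $\Pr(\omega)\Pr(\omega')$ over the triples $(j,\omega,\omega')$ in which $\omega\in A_j$, $\omega'\in B^j$, and $j$ is old in $\omega'$. Let $k\neq j$ be the first new port of $\omega'$, and exchange the labels of port $k$ between $\omega$ and $\omega'$. By independence, this preserves $\Pr(\omega)\Pr(\omega')$. In the resulting first labeling, $j$ and $k$ are new and all other ports are old. The resulting pair determines the triple up to interchanging $j$ and $k$. Hence this case contributes at most $2w$, and \eqref{energy} follows.

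\smallskip\noindent\emph{Variable nodes.}
Here $\rho(a)=1-\prod_j(1-a_j)$, and
\[
w=\E\bigl[(\nu-1)^+;\ \text{no port is old}\bigr].
\]
Let $\pi_0$ and $\pi_1$ be the probabilities of no old port and of exactly one old port. Now let $A_j$ be the event that $j$ is new and all other ports are erased, so that $\Pr(A_j)\le x_j(1-o_j^-)$. Let $B_i$ be the event that $i$ is the only old port and $\nu\ge1$. Then
\[
y_ia_i^+=y_ix_i+\Pr(B_i),\qquad
y_i(1-a_i^+)\le\min\Bigl\{\pi_0,\ w+\sum_{j\ne i}\Pr(A_j)\Bigr\}.
\]
Also, $\sum_iy_ix_i=\E[\nu;\ \nu\ge2,\text{ no port is old}]\le2w$. With $B^j=\bigcup_{i\ne j}B_i$ again,
\[
\sum_iy_i^2\varphi(a_i^+)\le2w\pi_0+w\pi_1+\sum_j\Pr(A_j)\Pr(B^j).
\]
On $B^j$, port $j$ is either new or erased. The first case has probability at most $x_jo_j^-$, and contributes at most $\sum_jx_j^2\varphi(o_j^-)$.

In the second case we make the same exchange as above. The first labeling then has two new ports and all others erased, and the second still has exactly one old port. The map is at most two-to-one, so this case contributes at most $2w\pi_1$. Finally, $2w\pi_0+3w\pi_1\le3w$.
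\end{proof}

We now add \eqref{energy} over all the updates. On an edge, the quantity
\[
(\alpha^{(t)}-\alpha^{(t-1)})^2\,\varphi(\beta^{(t-1)})
\]
appears on the left side for the variable node which sends $\alpha^{(t)}$, and on the right side for the constraint node which receives it. Likewise,
\[
(\beta^{(t)}-\beta^{(t-1)})^2\,\varphi(\alpha^{(t)})
\]
appears on the left side for the constraint node, and on the right side for the variable node. These terms cancel for $t\le l$. The edge terms left over from the last variable update are non-negative and lie on the left side, so they may be dropped.

A channel port contributes nothing to the right side, because its input changes only in the first update, when $o^-=0$. Its output after iteration $t$ is $1-P_v^{(t)}/p$. What remains is
\begin{equation}\label{tele}
p(1-p)\sum_{v\in\mathcal T}\sum_{t=1}^l\Bigl(\frac{P_v^{(t-1)}-P_v^{(t)}}{p}\Bigr)^2\le\kappa W_l.
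\end{equation}
Lemma~\ref{l1} gives \eqref{main}. The $nl$ differences in \eqref{main} add up to at least $n(p-\Pb)$, so the Cauchy--Schwarz inequality gives \eqref{main2}. This proves Theorem~\ref{t1}.

For Corollary~\ref{c1}, fix $l$. Relations \eqref{W2} and \eqref{tele} hold on every graph if their terms are evaluated by density evolution. The bound $\E[|U|-\sum_cs_c]\le H(X|Y)$ holds on every graph for the true decoder. The two evaluations agree at each node whose computation tree of depth $2l$ has no repeated node. At any other node, the terms $P_v^{(l)}$ or $\E s_c$ differ by at most its degree. The expected total discrepancy is thus $o(n)$, and $\E W_l\le n\varepsilon C+o(n)$. Averaging \eqref{tele} over the ensemble and applying Cauchy--Schwarz completes the proof.

\subsection{Proof of Theorem~\ref{t2}}

The preceding arguments are valid over any finite field. It therefore suffices to show that $w\ge0$ and that \eqref{energy} holds, with the stated $\kappa$, for a constituent of length $m$. Shorter constituents give smaller constants.

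Define
\[
I_{jk}(a)=\frac{\partial h_j}{\partial a_k}=-\frac{\partial^2\rho}{\partial a_j\partial a_k}.
\]
This matrix is symmetric and has zero diagonal. For $j\ne k$, the entry $I_{jk}$ is the probability that the random set $S$ of remaining known ports \emph{links} $j$ and $k$, meaning that $j\notin\cl(S)$ and $j\in\cl(S\cup\{k\})$.

The indicator that output $j$ is known has variance $\varphi(h_j)$. Its covariance with the indicator that input $i$ is known is $\varphi(a_i)I_{ij}$. Bessel's inequality thus gives
\begin{equation}\label{bessel}
\sum_i\varphi(a_i)I_{ij}^2\le\varphi(h_j).
\end{equation}
Products of influences from two different ports are controlled by the following lemma.

\begin{lemma}\label{l3}
For $j\ne k$,
\[
\sum_i\varphi(a_i)I_{ij}I_{ik}\le\gamma I_{jk},
\]
where $\gamma=(m-2)2^{m-3}$ in general, and $\gamma=m-2$ for MDS codes.
\end{lemma}
\begin{proof}See Appendix~I.\end{proof}

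For $0\le s\le1$, let
\[
a(s)=a^-+sx,\qquad \dot y_i(s)=\sum_jI_{ij}(a(s))\,x_j,\qquad Q(s)=\sum_ix_i\dot y_i(s).
\]
Then $y_i=\int_0^1\dot y_i\,ds$. By this and Taylor's formula for $\rho(a(s))$,
\[
D:=\sum_ix_iy_i=\int_0^1Q(s)\,ds,\qquad w=\int_0^1(1-s)Q(s)\,ds\ge0.
\]
Both $a_i(s)$ and $1-a_i(s)$ are non-negative combinations of $s$ and $1-s$. Hence $Q$ is a non-negative combination of the polynomials $s^r(1-s)^{m-2-r}$, $0\le r\le m-2$. Multiplying such a polynomial by $1-s$ scales its integral by $(m-1-r)/m\ge1/m$. So $D\le mw$.

The function $\varphi$ is 1-Lipschitz on $[0,1]$, and $y_i\le1$. By Jensen's inequality,
\[
y_i^2\varphi(a_i^+)\le x_iy_i+y_i^2\min_s\varphi(a_i(s))
\le x_iy_i+\int_0^1\varphi(a_i(s))\,\dot y_i(s)^2\,ds.
\]
We sum over $i$ and expand the square. Applying \eqref{bessel} to the diagonal terms and Lemma~\ref{l3} to the others gives
\[
\sum_iy_i^2\varphi(a_i^+)\le D+\sum_jx_j^2\int_0^1\varphi\bigl(h_j(a(s))\bigr)\,ds+\gamma D.
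\]
The last integral is at most $\varphi(o_j^-)+y_j$, and $\sum_jx_j^2y_j\le D$. Thus \eqref{energy} holds with $\kappa=m(\gamma+2)$. This is at most $m^22^{m-3}$ for $m\ge3$, and it equals $m^2$ for MDS codes.

\subsection{Proof of Theorem~\ref{t3}}

We first reduce the degrees. Replace each node having more than three ports by a balanced tree of three-port nodes of the same kind. Parity checks are joined through degree-2 state nodes, and copies of a variable are joined through degree-2 checks. The design rate is unchanged, and the new graph has $O(n\Delta)$ nodes.

By the monotonicity of density evolution, $l'=O(l\ln d)$ iterations on the new graph are at least as informative as $l$ iterations on the old one. Density evolution computes exact posteriors on growing balls of the universal cover, and each new variable is a copy or a sum of old variables within a bounded distance. Hence all the error probabilities still tend to zero.

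We work with the new graph from now on. A node with fewer than three ports is padded with constant inputs, which are perfect at a check and useless at a variable node.

A message is described by the law $\mathsf a$ of $A=\E[(-1)^{X_e}\mid\text{observations}]\in[-1,1]$, where the bit $X_e$ is uniform. This law is symmetric about zero, and it increases in the convex order as the iterations proceed. With $J(u)=u\ln u$, put
\[
m_k(\mathsf a)=\E A^{2k},\quad Z(\mathsf a)=\E\sqrt{1-A^2},\quad
I(\mathsf a)=\E J(1+A)=\sum_{k\ge1}\frac{m_k(\mathsf a)}{2k(2k-1)},
\]
and $\Phi(\mathsf a)=\varphi(m_1(\mathsf a))$. Let $\circledast$ and $\boxtimes$ denote the variable and check operations. We use the following standard facts \cite[Ch.~4]{RU}, \cite{KYMP}: $Z$ is multiplicative under $\circledast$, each $m_k$ is multiplicative under $\boxtimes$, and
\begin{equation}\label{dual}
I(\mathsf a\circledast\mathsf b)+I(\mathsf a\boxtimes\mathsf b)=I(\mathsf a)+I(\mathsf b).
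\end{equation}

For a node with inputs $\mathsf a_1,\mathsf a_2,\mathsf a_3$, define
\[
T=\begin{cases}
I(\mathsf a_1\boxtimes\mathsf a_2\boxtimes\mathsf a_3)&\text{at a check},\\
\sum_jI(\mathsf a_j)-I(\mathsf a_1\circledast\mathsf a_2\circledast\mathsf a_3)&\text{at a variable node}.
\end{cases}
\]
The updates are those of Section~4.1, with inputs $\mathsf a_j^\pm$ and outputs $\mathsf o_j^\pm$. The loss is now
\begin{equation}\label{softloss}
w=T^+-T^--\sum_j\bigl[I(\mathsf a_j^+\boxtimes\mathsf o_j^-)-I(\mathsf a_j^-\boxtimes\mathsf o_j^-)\bigr],
\end{equation}
and the changes of the messages are measured by
\[
x_j=Z(\mathsf a_j^-)-Z(\mathsf a_j^+),\qquad y_j=Z(\mathsf o_j^-)-Z(\mathsf o_j^+).
\]
We also need the non-negative quantity
\[
g_j=\sum_{k\ge1}k^{-11/10}\bigl[m_k(\mathsf a_j^+)-m_k(\mathsf a_j^-)\bigr].
\]
For a fixed port, the sum of $g_j$ over all updates is at most $\sum_kk^{-11/10}<11$.

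\begin{lemma}\label{l4}
There is an absolute constant $c_0$ such that every update has $w\ge0$ and, for every $K>0$,
\[
\sum_iy_i^4\,\Phi(\mathsf a_i^+)\le\sum_jx_j^4\,\Phi(\mathsf o_j^-)+c_0\Bigl(Kw+K^{-1/4}\sum_jg_j\Bigr).
\]
\end{lemma}
\begin{proof}See Appendix~II.\end{proof}

Let $\alpha_e$ and $\beta_e$ now denote the two message laws on edge $e$ in iteration $t$. Summing \eqref{softloss} over the updates gives, by telescoping,
\[
W_t=\sum_cT_c+\sum_vT_v-\sum_eI(\alpha_e\boxtimes\beta_e).
\]
Let $H_v^{(t)}$ be the residual entropy of $v$ in nats. Then
\[
W_t=nC\ln2-\sum_v\bigl(\ln2-H_v^{(t)}\bigr)
+\sum_c\Bigl[T_c+\sum_{e\ni c}\bigl(I(\beta_e)-I(\alpha_e\boxtimes\beta_e)\bigr)\Bigr].
\]
Expand the last bracket in moments. The coefficient of $\frac1{2k(2k-1)}$ is the probability that at most one of several independent events, of probabilities $m_k(\alpha_e)$, fails. The bracket is therefore at most $\sum_k\frac1{2k(2k-1)}=\ln2$. It follows that
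\[
W_t\le n(C-R)\ln2+\sum_vH_v^{(t)}.
\]
Since $W_t$ is non-decreasing and every $H_v^{(t)}$ tends to zero, $W_t\le n\varepsilon$ for all $t$.

We add the inequalities of Lemma~\ref{l4} over $l'$ iterations. The edge terms cancel as in \eqref{tele}. Let $\mathsf e_v^{(t)}$ be the output on the channel port of $v$, and let $\mathsf c$ be the law of the channel. We obtain
\begin{equation}\label{softtele}
\Phi(\mathsf c)\sum_{v\in\mathcal T}\sum_{t=1}^{l'}\bigl(Z(\mathsf e_v^{(t-1)})-Z(\mathsf e_v^{(t)})\bigr)^4
=O\bigl(nK\varepsilon+nK^{-1/4}\Delta\bigr).
\end{equation}
Here $\Phi(\mathsf c)>0$, because $0<C<1$.

Let $P_0>0$ be the uncoded error probability, and let $A_v$ have law $\mathsf e_v^{(l')}$. This message is a degraded version of a BEC with erasure probability $1-\E|A_v|$. So the error probability of $v$ is at least $P_0(1-\E|A_v|)$. By hypothesis, the average of $\E|A_v|$ over $\mathcal T$ is then at least $\frac12$. Since $1-Z\ge m_1/2\ge(\E|A_v|)^2/2$, the average of $1-Z(\mathsf e_v^{(l')})$ is at least $\frac18$.

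By H\"older's inequality, the double sum in \eqref{softtele} is at least $n/(8^4l'^3)$. Taking $K=(\Delta/\varepsilon)^{4/5}$ gives
\[
\Phi(\mathsf c)\,l'^{-3}=O\bigl((\Delta^4\varepsilon)^{1/5}\bigr),
\]
and the theorem follows from $l'=O(l\ln d)$.

\section{Summary and Conclusions}

Table~1 collects the bounds. On the BEC, the two factors in the conjecture of Khandekar and McEliece behave differently. The logarithmic number of edges can be removed by state nodes \cite{PSU,PS}. The $1/\varepsilon$ number of iterations cannot be removed on any locally tree-like graph with bounded constituents, whatever its state nodes and edge types.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Ensembles&Channel&Iterations&Source\\\hline\hline
LDPC, IRA, systematic ARA&BEC&$\Omega(L_2/\varepsilon)$&\cite{SW}\\\hline
Tanner graphs with state nodes&BEC&$\Omega(1/\varepsilon)$&Corollary~\ref{c1}\\\hline
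Constituents of length $\le m$&erasure&$\Omega(m^{-2}2^{-m}/\varepsilon)$&Theorem~\ref{t2}\\\hline
MDS constituents of length $\le m$&erasure&$\Omega(m^{-2}/\varepsilon)$&Theorem~\ref{t2}\\\hline
Bounded-degree protographs&MBIOS&$\Omega(\varepsilon^{-1/15})$&Theorem~\ref{t3}\\\hline
\end{tabular}
\caption{Lower bounds for locally tree-like ensembles of design rate $(1-\varepsilon)C$, under the decodability hypotheses of the respective statements.}
\end{table}

Three questions are not settled here. First, we expect the exponent $1/15$ in Theorem~\ref{t3} to be improvable to~$1$. Second, the proofs use the independence of the messages entering a node and measure the gap from the design rate. They give no bound for graphs with many short cycles, or in terms of the true rate when many checks are redundant. Third, Theorem~\ref{t2} does not cover iterations which decode a trellis of unbounded length in one step.

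\section*{Appendices}

\subsection*{Appendix I: Proof of Lemma~\ref{l3}}

Fix distinct ports $i,j,k$, and let $F$ be the set of the other $m-3$ ports. Define three families of subsets of $F$:
\begin{itemize}
\item $\mathcal A$ consists of the sets $A$ such that $A$ or $A\cup\{k\}$ links $i$ and $j$;
\item $\mathcal B$ consists of the sets $B$ such that $B$ or $B\cup\{j\}$ links $i$ and $k$;
\item $\mathcal G$ consists of the sets $G$ such that $G$ or $G\cup\{i\}$ links $j$ and $k$.
\end{itemize}
Under the product measure on subsets of $F$,
\[
I_{ij}\le\Pr(\mathcal A),\qquad I_{ik}\le\Pr(\mathcal B),\qquad I_{jk}\ge\varphi(a_i)\Pr(\mathcal G).
\]
There are $m-2$ choices of $i$. So it suffices to prove that
\begin{equation}\label{fam}
\Pr(\mathcal A)\Pr(\mathcal B)\le2^{m-3}\Pr(\mathcal G),
\end{equation}
and the same without the factor $2^{m-3}$ for MDS codes. For an MDS code, linking depends only on the size of the set. The three families then coincide, and the claim is immediate.

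In general, consider the matroid with rank function $\rk$. A set links two ports exactly when they form a two-element circuit after that set is contracted. Given $A\in\mathcal A$ and $B\in\mathcal B$, contract $A\cap B$ and delete $F\setminus(A\cup B)$. In this minor, $\{i,j\}$ becomes a circuit after a further contraction. Hence some circuit of the minor contains $i$ and $j$. Similarly, some circuit contains $i$ and $k$.

Lying in a common circuit is a transitive relation \cite[Sec.~4.1]{Ox}, so a circuit $\Gamma$ of the minor contains $j$ and $k$. Contracting $\Gamma\setminus\{j,k\}$ shows that
\[
G=(A\cap B)\cup(\Gamma\cap F)\in\mathcal G.
\]
Put $G'=(A\cap B)\cup\bigl((A\cup B)\setminus G\bigr)$. The pairs $(A,B)$ and $(G,G')$ have the same union and the same intersection. Consequently $\Pr(A)\Pr(B)=\Pr(G)\Pr(G')$, and at most $2^{m-3}$ pairs $(A,B)$ lead to a given $(G,G')$. Summation gives \eqref{fam}.

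\subsection*{Appendix II: Proof of Lemma~\ref{l4}}

All the implied constants below are absolute, and $\{i,j,k\}=\{1,2,3\}$. Put
\[
\mu_j=m_1(\mathsf a_j^+)-m_1(\mathsf a_j^-),\qquad
\sigma_j=\begin{cases}m_1(\mathsf a_j^+)&\text{at a check},\\1-m_1(\mathsf a_j^-)&\text{at a variable node}.\end{cases}
\]
The function $-\sqrt{1-u^2}-u^2/2$ is convex, so $\mu_j\le2x_j$.

\medskip\noindent\emph{Step 1: the energy inequality up to cross terms.}
Let $\circ$ be the operation of the node. Let $\tau=m_1$ at a check and $\tau=Z$ at a variable node. Then
\begin{equation}\label{contract}
Z(\mathsf a_j^-\circ\mathsf b)-Z(\mathsf a_j^+\circ\mathsf b)\le\tau(\mathsf b)\,x_j.
\end{equation}
At a variable node this is an equality. At a check it follows from the convexity of $u\mapsto\sqrt{1-b^2u^2}-b^2\sqrt{1-u^2}$ for $|b|\le1$.

Next we claim that
\begin{equation}\label{softbessel}
\tau(\mathsf b)^4\Phi(\mathsf b')+\tau(\mathsf b')^4\Phi(\mathsf b)\le\Phi(\mathsf b\circ\mathsf b').
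\end{equation}
Write $u=m_1(\mathsf b)$ and $v=m_1(\mathsf b')$. At a check, the left side is at most
\[
uv(u+v-2uv)\le uv(1-uv),
\]
as required. At a variable node, $Z^2\le1-m_1$, so the left side is at most $(1-u)(1-v)(u+v-2uv)$. For independent $B\sim\mathsf b$ and $B'\sim\mathsf b'$,
\begin{align*}
1-m_1(\mathsf b\circledast\mathsf b')&=\E\,\frac{(1-B^2)(1-B'^2)}{1-B^2B'^2}\ge(1-u)(1-v),\\
m_1(\mathsf b\circledast\mathsf b')&=\E\,\frac{B^2+B'^2-2B^2B'^2}{1-B^2B'^2}\ge u+v-2uv,
\end{align*}
where the fractions are read as $0$ and $1$ when $B^2B'^2=1$. Multiplying these two bounds proves \eqref{softbessel}.

Let $\tau_j=\tau(\mathsf a_j^-)$, and note that $\tau(\mathsf a_j^+)\le\tau_j+2x_j$. Changing one input at a time in \eqref{contract} gives $y_k\le x_i\tau_j+x_j\tau_i+2x_ix_j$. Hence
\[
y_k^4\le(x_i\tau_j)^4+(x_j\tau_i)^4+O(x_ix_j).
\]
We multiply by $\Phi(\mathsf a_k^+)$ and use the three bounds
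\[
\Phi(\mathsf a_k^+)\le\Phi(\mathsf a_k^-)+2x_k,\qquad\Phi(\mathsf a_k^+)\le\sigma_k,\qquad\tau_j^4\le\sigma_j.
\]
Summing over $k$ and applying \eqref{softbessel} to the old inputs gives
\begin{equation}\label{step1}
\sum_ky_k^4\Phi(\mathsf a_k^+)\le\sum_jx_j^4\Phi(\mathsf o_j^-)+O\bigl(x_1x_2\sigma_3+x_1x_3\sigma_2+x_2x_3\sigma_1\bigr).
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound on the loss.}
The quantity $T$ is the divergence between the joint law of the three observations and the product of their marginals. Thus $T=\E J(\Xi)$ for independent $A_j\sim\mathsf a_j$, where
\[
\Xi=\begin{cases}1+A_1A_2A_3&\text{at a check},\\1+A_1A_2+A_1A_3+A_2A_3&\text{at a variable node}.\end{cases}
\]
For $|A_i|,|A_j|<1$, direct differentiation gives
\[
\frac{\partial^4J(\Xi)}{\partial A_i^2\,\partial A_j^2}=
\begin{cases}2A_k^2/\Xi^3\ \ge\ A_k^2/4&\text{at a check},\\[2pt]
2(1-A_k^2)^2/\Xi^3\ \ge\ (1-A_k^2)^2/32&\text{at a variable node}.\end{cases}
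\]
Let $\nabla_j$ denote the difference between the values at $\mathsf a_j^+$ and at $\mathsf a_j^-$. If a continuous function of $(A_i,A_j)$ has a non-negative derivative of this type, then two uses of the convex order show that $\nabla_i\nabla_j$ of its expectation is non-negative. The boundary is handled by scaling both variables by $r<1$ and letting $r\to1$. We apply this after subtracting a suitable multiple of $A_i^2A_j^2$. For any law on port $k$, it gives
\[
\nabla_i\nabla_jT\ge\begin{cases}\mu_i\mu_j\,\E A_k^2/16&\text{at a check},\\
\mu_i\mu_j\,\E(1-A_k^2)^2/128&\text{at a variable node}.\end{cases}
\]

By \eqref{dual}, the $j$th bracket in \eqref{softloss} equals $\nabla_jT$ with the other two inputs at their old laws. Therefore
\[
w=\nabla_1\nabla_2T\big|_{\mathsf a_3^-}+\nabla_1\nabla_3T\big|_{\mathsf a_2^-}+\nabla_2\nabla_3T\big|_{\mathsf a_1^+},
\]
and all three terms are non-negative. The numbering of the ports is arbitrary. Keeping the first term at a variable node, and the last term at a check, we obtain for every pair $\{i,j\}$
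\begin{equation}\label{step2}
w\ge\mu_i\mu_j\sigma_k^2/128.
\end{equation}

\medskip\noindent\emph{Step 3: the cross terms.}
Let $\mu_{j,r}=m_r(\mathsf a_j^+)-m_r(\mathsf a_j^-)\ge0$. The coefficient of $u^{2r}$ in $1-\sqrt{1-u^2}$ lies between $0$ and $r^{-3/2}$, so
\[
x_j\le\sum_{r\ge1}r^{-3/2}\mu_{j,r}.
\]
Since $r(2r-1)u^2-u^{2r}$ is convex on $[-1,1]$, we also have $\mu_{j,r}\le2r^2\mu_j$. For any $M>0$, split the double sum for $x_ix_j$ according to whether $rr'\le M$:
\[
x_ix_j\le4\mu_i\mu_j\sum_{rr'\le M}(rr')^{1/2}+M^{-2/5}g_ig_j
=O\bigl(M^{8/5}\mu_i\mu_j+M^{-2/5}g_i\bigr).
\]
Here we used $(rr')^{1/2}\le M^{8/5}(rr')^{-11/10}$ in the first sum, and $g_j<11$.

If $\sigma_k=0$, the cross term $x_ix_j\sigma_k$ vanishes. Otherwise choose $M^{8/5}=K\sigma_k$. By \eqref{step2},
\[
x_ix_j\sigma_k=O\bigl(K\mu_i\mu_j\sigma_k^2+K^{-1/4}\sigma_k^{3/4}g_i\bigr)=O\bigl(Kw+K^{-1/4}g_i\bigr).
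\]
Substitution in \eqref{step1} proves the lemma.

\end{document}
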